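# A near-optimal multi-step method with regularization for proximal and split feasibility constraints visited along a Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ firmly nonexpansive mappings of a real Hilbert space which become available one at a time, in the order given by a known irreducible Markov chain. For the associated Tikhonov-regularized problem, with parameter $\alpha\le1$, a multi-step algorithm is introduced in which a table of $N$ correction vectors is updated by the Green function of the chain. Suppose that the mappings are proximal mappings, which covers projections, split feasibility constraints and gradient steps, or resolvents with an adjustable parameter. Then the bound on the mean square error is halved every $O(t_{\rm hit}+D/\sqrt\alpha)$ steps. Here $t_{\rm hit}$ is the largest mean hitting time, and $D$ is the largest standard deviation, over the starting state, of a mean hitting time of the reversed chain.

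We prove that this is nearly optimal for every irreducible chain. In infinite dimension, for small $\alpha$ and high accuracy, no method is faster by more than a factor $O(\sqrt{\ln(2/\pi_{\min})})$, where $\pi_{\min}$ is the least stationary probability. For general firmly nonexpansive mappings, the upper bound acquires an additive term $O(1/\alpha)$ which does not depend on the chain. Under a Hölder error bound, we also obtain almost sure strong convergence for solvable triple hierarchical variational inequalities, with no hypothesis on the iterates.

**MSC:** Primary 47H09; 90C25; secondary 47J20; 60J10

**Keywords:** multi-step method; Tikhonov regularization; split feasibility problems; variational inclusions; Markov chains; oracle complexity; triple hierarchical variational inequalities

## 1 Introduction

A multi-step method treats a problem with many constraints by using one constraint at a time. We have in mind the following constraints in a real Hilbert space $H$:

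- Variational inclusions and equilibrium problems.
- Split feasibility and minimization problems.
- Fixed point problems.

Each of them can be expressed by firmly nonexpansive mappings.

### Variational inclusions and equilibrium problems

Let $R$ be maximal monotone and let $B:H\to H$ be $\beta$-inverse strongly monotone. For $0<r\le2\beta$, the solutions of $0\in Bx+Rx$ are the fixed points of the firmly nonexpansive mapping $\frac12\big(I+(I+rR)^{-1}(I-rB)\big)$. If $B=0$, one can use $(I+R)^{-1}$ itself. Generalized mixed equilibrium problems satisfying the conditions of [1] are included, because their auxiliary mappings $T_r^{(\Theta,\varphi)}$ are the resolvents of $R=(T_1^{(\Theta,\varphi)})^{-1}-I$.

### Split feasibility and minimization problems

Let $C,Q$ be nonempty closed convex sets and let $A\ne0$ be a bounded linear operator. If the system $x\in C$, $Ax\in Q$ is solvable, its solutions are the common fixed points of $P_C$ and $I-\|A\|^{-2}A^*(I-P_Q)A$. Both are proximal mappings. So is $I-\nabla f$ for every convex $f$ with a $1$-Lipschitz gradient.

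### Fixed point problems

If $T:H\to H$ is a $\beta$-strict pseudocontraction, then $I-\frac{1-\beta}2(I-T)$ is firmly nonexpansive and has the same fixed points as $T$.

Accordingly, let $T_1,\dots,T_N:H\to H$ be firmly nonexpansive, $N\ge2$, and put $\Omega=\bigcap_j\operatorname{Fix}(T_j)$. Ceng, Pang and Wen [2] studied the following triple hierarchical variational inequality over constraints of the above kinds.

**Problem 1.1** Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, let $S:H\to H$ be nonexpansive, and let $V:H\to H$ be a $\rho$-contraction. Let $0<\mu<2\eta/\kappa^2$ and $0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Put
$$\Xi=\{z\in\Omega:\langle(\mu F-\gamma S)z,y-z\rangle\ge0\ \ \forall y\in\Omega\}.$$
Find $x^*\in\Xi$ such that $\langle(\mu F-\gamma V)x^*,x-x^*\rangle\ge0$ for all $x\in\Xi$.

Their algorithm passes through the constraints in a fixed order, uses Tikhonov regularization, and ends each pass with a selection step. Strong convergence is proved, without a rate, under an error bound and further hypotheses on the generated sequence.

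In this paper we ask how fast a multi-step method can be, and how the answer depends on the order of the constraints. The order is often imposed, for instance when the constraints belong to the nodes of a network that is traversed by a random walk [3].

Let $i_0,i_1,\dots$ be an irreducible Markov chain on $\{1,\dots,N\}$, with known transition matrix $\mathbf P=(p_{ij})$ and stationary distribution $\pi$. Neither reversibility nor aperiodicity is assumed. Put
$$\pi_{\min}=\min_j\pi_j,\qquad G_j=I-T_j,\qquad \Psi(x)=\sum_j\pi_j\|G_jx\|^2 .$$

**Problem 1.2** Given $u\in H$ and $0<\alpha\le1$, approximate the unique solution $x_\alpha$ of
$$\sum_j\pi_jG_jx_\alpha+\alpha(x_\alpha-u)=0,\tag{1.1}$$
when only the constraint $i_n$ can be used at time $n$.

For $G_j=\nabla f_j$, this is the minimization of $\sum_j\pi_jf_j(x)+\frac\alpha2\|x-u\|^2$, with condition number at most $1+1/\alpha$. Two cases are well understood. Up to logarithms, deterministic methods need order $N/\sqrt\alpha$ steps, and independent uniform sampling needs order $N+\sqrt{N/\alpha}$ steps [4–6]. For monotone operators with independent sampling, see [7, 8].

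For other chains, many known bounds involve the mixing time; see [9, 10] and the token algorithms of [11]. The closest work is that of Even [12]. He obtained lower bounds proportional to the hitting time when only the average function is assumed smooth, and a variance-reduced method, without acceleration, governed by the hitting time. For individually smooth terms, neither of these two times explains the coefficient $\sqrt N$ of independent sampling, where the mixing time is $1$ and the hitting time is $N$.

We identify the quantity that does. Let $t_{\rm hit}$ be the largest mean time needed to reach one state from another. Let $h_i(j)$ be the mean time needed to reach $i$ from $j$ by the reversed chain $p^*_{jk}=\pi_kp_{kj}/\pi_j$, with $h_i(i)=0$. Define
$$\bar h_i=\sum_j\pi_jh_i(j),\qquad D=\max_i\Big(\sum_j\pi_j\big(h_i(j)-\bar h_i\big)^2\Big)^{1/2}.\tag{1.2}$$

For proximal mappings and resolvents with an adjustable parameter, our algorithm halves its error bound every $O(t_{\rm hit}+D/\sqrt\alpha)$ steps (Theorem 3.1). If $\dim H=\infty$, then for small $\alpha$ and high accuracy this is optimal for every chain, within a factor $O(\sqrt{\ln(2/\pi_{\min})})$ (Corollary 4.1). The following table gives orders of magnitude.

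| Order of the constraints | $t_{\rm hit}$ | $D$ |
|---|---|---|
| Cyclic | $N$ | $N$ |
| Independent and uniform | $N$ | $N^{1/2}$ |
| Random walk on a torus of dimension 1 | $N^2$ | $N^2$ |
| Dimension 2 | $N\ln N$ | $N$ |
| Dimension 3 | $N$ | $N^{2/3}$ |
| Dimension 4 | $N$ | $(N\ln N)^{1/2}$ |
| Fixed dimension at least 5 | $N$ | $N^{1/2}$ |

In every row except dimension 4, the two bounds of Corollary 4.1 agree up to a constant factor. In particular, a nearest-neighbor walk in dimension 5 is as efficient as independent sampling, although its mixing time is at least of order $N^{2/5}$. We also apply the algorithm to the common solution problem (Corollary 3.1) and to Problem 1.1 (Theorem 3.2).

Several ingredients come from earlier work. A table of correction vectors is the basis of SAGA and Point-SAGA [13, 6]. The auxiliary points used for proximal mappings follow an idea of Lan and Zhou [5]. The Poisson equation is a classical tool of stochastic approximation [14]. The hard instances are Nesterov's chain [15], divided into odd and even links as in [16, 4, 12]. The new elements are the update of the whole table by the Green function, the exact identity (3.5) which results from it, and the placement of the links on level sets of $h_i$.

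## 2 Preliminaries

We write $d(x,C)$ for the distance from $x$ to a set $C$. For a family $\zeta=(\zeta_j)$ of numbers or vectors, $\|\zeta\|_\pi^2=\sum_j\pi_j\|\zeta_j\|^2$.

**Definition 2.1** A mapping $T:H\to H$ is called

(a) firmly nonexpansive if $\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2$ for all $x,y\in H$;

(b) a proximal mapping if $T=(I+\partial\varphi)^{-1}$ for a proper lower semicontinuous convex function $\varphi$.

**Proposition 2.1** [17]

(a) *$T$ is firmly nonexpansive if and only if $I-T$ is, and if and only if $T=(I+R)^{-1}$ for a maximal monotone operator $R$.*

(b) *If $f:H\to\mathbb R$ is convex with a $1$-Lipschitz gradient, then $I-\nabla f$ is a proximal mapping.*

(c) *(Minty's lemma) Let $B:H\to H$ be monotone and continuous, let $C$ be convex, and let $w\in C$. If $\langle Bz,z-w\rangle\ge0$ for all $z\in C$, then $\langle Bw,z-w\rangle\ge0$ for all $z\in C$.*

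Equation (1.1) says that $x_\alpha$ is a fixed point of the contraction $x\mapsto(\alpha u+\sum_j\pi_jT_jx)/(1+\alpha)$. Hence $x_\alpha$ exists and is unique, even if $\Omega=\emptyset$.

**Lemma 2.1** *Let $\Omega\ne\emptyset$. Then $\|x_\alpha-p\|\le\|u-p\|$ for all $p\in\Omega$, and*
$$\|u-x_\alpha\|\le d(u,\Omega),\qquad \Psi(x_\alpha)\le\frac\alpha4d(u,\Omega)^2,\qquad \|x_\alpha-P_\Omega u\|^2\le d(u,\Omega)\,d(x_\alpha,\Omega).$$

*Proof* For $p\in\Omega$, firm nonexpansiveness of the $G_j$ and (1.1) give
$$0\le\Psi(x_\alpha)\le\sum_j\pi_j\langle G_jx_\alpha,x_\alpha-p\rangle=\alpha\langle u-x_\alpha,x_\alpha-p\rangle\le\frac\alpha4\|u-p\|^2 .$$
In particular, $\|u-x_\alpha\|^2+\|x_\alpha-p\|^2\le\|u-p\|^2$. This proves the first three assertions. For $p=P_\Omega u$, it also gives
$$\|x_\alpha-p\|^2\le\langle u-p,x_\alpha-p\rangle\le\langle u-p,x_\alpha-P_\Omega x_\alpha\rangle,$$
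and the last assertion follows. □

The Green function of the chain will be used in the form
$$d_i(j)=\bar h_i-h_i(j).$$
Clearly $d_i(i)\ge0$, $\sum_j\pi_jd_i(j)=0$ and $\|d_i\|_\pi\le D$.

**Lemma 2.2** *For all $i,j$,*
$$d_i(j)-\sum_kp_{ik}d_k(j)=\frac{\mathbf 1_{\{i=j\}}}{\pi_j}-1.\tag{2.1}$$
*Moreover, $8D^2\pi_j\ge1$, $h_i(j)\le2t_{\rm hit}$ and $t_{\rm hit}\le2D/\sqrt{\pi_{\min}}$.*

*Proof* Let $\Pi$ be the matrix whose rows all equal $\pi$. By irreducibility, $I-\mathbf P+\Pi$ is invertible. The matrix $Z=(I-\mathbf P+\Pi)^{-1}-\Pi$ has zero row sums and satisfies
$$Z(I-\mathbf P)=(I-\mathbf P)Z=I-\Pi .$$
By the equation for $Z(I-\mathbf P)$, the function $f(j)=Z_{ii}/\pi_i-Z_{ij}/\pi_j$ satisfies $f(i)=0$ and $f(j)=1+\sum_kp^*_{jk}f(k)$ for $j\ne i$. This system characterizes $h_i$. Since the row sums vanish, $Z_{ij}=\pi_jd_i(j)$. The equation for $(I-\mathbf P)Z$ is now (2.1).

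Taking norms in (2.1) gives $1/\pi_i-1\le4D^2$ for all $i$. As $\pi_{\min}\le1/2$, we get $1\le4D^2$, and therefore $1/\pi_i\le8D^2$.

By (2.1) and the same characterization, $d_j(j)-d_i(j)$ is the mean time needed by the original chain to reach $j$ from $i$. This number is at most $2D/\sqrt{\pi_j}$. Finally,
$$h_i(j)+h_j(i)=\big(d_j(j)-d_i(j)\big)+\big(d_i(i)-d_j(i)\big)\le2t_{\rm hit}.\qquad\square$$

**Lemma 2.3** [18] *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-s_k)a_k+s_kb_k+c_k$, where $0<s_k\le1$, $\sum s_k=\infty$, $\limsup b_k\le0$, $c_k\ge0$ and $\sum c_k<\infty$. Then $a_k\to0$.*

## 3 Algorithms and convergence results

Each index $j$ is assigned one of three types.

- **Type P:** $T_j=(I+\partial\varphi_j)^{-1}$ is a proximal mapping. Only values of $T_j$ are used.
- **Type R:** $T_j=(I+R_j)^{-1}$, and $(I+rR_j)^{-1}$ can be evaluated for any $r>0$.
- **Type F:** $T_j$ is an arbitrary firmly nonexpansive mapping. Only its values are used.

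Put $\lambda=1/(4D\sqrt\alpha)$ if no index has type F, and $\lambda=\min\{1/2,\,1/(4D\sqrt\alpha)\}$ otherwise. Define
$$\theta_i=1-\frac{\|d_i\|_\pi^2}{2D^2},\qquad \lambda_i=\frac{\lambda}{\theta_i+d_i(i)/(2D^2)+\alpha\lambda},\qquad M=\frac8{\alpha\lambda},\qquad L=\lceil4(t_{\rm hit}+M)\rceil .$$
Then $\theta_i\ge1/2$ and $0<\lambda_i\le2\lambda$.

**Algorithm 3.1** The algorithm works in cycles. A cycle receives vectors $x$ and $a_j,t_j$ for $1\le j\le N$. It uses the next $L$ states of the chain, which we renumber $i_0,\dots,i_{L-1}$.

Set $x_0=x$, $t_{0,j}=t_j$ and $q_{0,j}=a_j-\sum_k\pi_ka_k$. For $n=0,\dots,L-1$, write $i=i_n$ and compute
$$\begin{cases}
w_n=x_n-\lambda_i\big(\alpha(x_n-u)-q_{n,i}\big),\\[2pt]
g_n=z_n-T_iz_n,\\[2pt]
x_{n+1}=w_n-\lambda_ig_n,\\[2pt]
q_{n+1,j}=q_{n,j}-\dfrac{d_i(j)}{2\lambda D^2}(x_{n+1}-x_n),\quad 1\le j\le N,\\[6pt]
t_{n+1,i}=T_iz_n,\qquad t_{n+1,j}=t_{n,j}\quad(j\ne i),
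\end{cases}\tag{3.1}$$
where
$$z_n=\begin{cases}
(w_n+\lambda_it_{n,i})/(1+\lambda_i)&\text{for type P},\\[2pt]
\big(w_n+\lambda_i(I+(1+\lambda_i)R_i)^{-1}w_n\big)/(1+\lambda_i)&\text{for type R},\\[2pt]
x_n&\text{for type F}.
\end{cases}$$

The cycle returns $x^+=\frac1L\sum_{n=1}^Lx_n$ and the following vectors $a_j^+,t_j^+$. Let $n_j$ be the number of visits to $j$ in the cycle. If $n_j\ge\pi_jM$, then $a_j^+$ and $t_j^+$ are the means of $g_n$ and of $T_jz_n$ over these visits. Otherwise $a_j^+=a_j$ and $t_j^+=t_j$.

The first cycle receives $x=u$, $a_j=0$ and $t_j=T_ju$. The point $x^+$ returned by the $k$th cycle is denoted by $x^{(k)}$.

The initial vector $T_ju$ is needed only for type P, and is computed at the first visit to $j$. Apart from this, each step uses one evaluation. For type R, the resolvent appearing in $z_n$ equals $T_iz_n$, as shown below.

**Theorem 3.1** *For every irreducible chain, every initial state and every $0<\alpha\le1$,*
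$$\mathbb E\|x^{(k)}-x_\alpha\|^2\le\frac{2^{-k}}\alpha\Big(\frac54\|u-x_\alpha\|^2+\Psi(x_\alpha)\Big).\tag{3.2}$$
*The length of a cycle satisfies*

(a) $L=\lceil4t_{\rm hit}+128D/\sqrt\alpha\rceil$ *if every index has type P or R;*

(b) $L\le\lceil4t_{\rm hit}+128D/\sqrt\alpha+64/\alpha\rceil$ *in general.*

*Proof* Assertions (a) and (b) follow from the choice of $\lambda$. Put
$$v_j=G_jx_\alpha,\qquad q_j^*=v_j+\alpha(x_\alpha-u)=v_j-\sum_k\pi_kv_k .$$
For an index of type P, we have $v_j\in\partial\varphi_j(T_jx_\alpha)$. Thus
$$\psi_j(t)=\varphi_j(t)-\varphi_j(T_jx_\alpha)-\langle v_j,t-T_jx_\alpha\rangle$$
is convex, nonnegative, and zero at $T_jx_\alpha$. It is finite on the convex hull of the range of $T_j$, and
$$G_jz-v_j\in\partial\psi_j(T_jz),\quad\forall z\in H.\tag{3.3}$$
For the other types, put $\psi_j=0$. We measure the input of a cycle by
$$E=\alpha\|x-x_\alpha\|^2+\sum_j\pi_j\big(\|a_j-v_j\|^2+\psi_j(t_j)\big),$$
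and its output by the analogous quantity $E^+$.

In Steps 1–4 we consider one cycle and condition on the history up to and including its first state. All random variables take finitely many values.

**Step 1.** We derive an exact identity for one step.

Put $\xi_n=x_n-x_\alpha$, $\zeta_n=q_n-q^*$ and $s_n=x_{n+1}-x_n$. Since every $d_i$ has mean zero, $\sum_j\pi_j\zeta_{n,j}=0$ for all $n$. For $\xi\in H$ and $\zeta\in H^N$, define
$$\begin{aligned}
\Phi_i(\xi,\zeta)&=\|\xi\|^2+2\lambda\Big\langle\xi,\sum_j\pi_jd_i(j)\zeta_j\Big\rangle+2\lambda^2D^2\|\zeta\|_\pi^2\\
&=\theta_i\|\xi\|^2+2\lambda^2D^2\sum_j\pi_j\Big\|\zeta_j+\frac{d_i(j)}{2\lambda D^2}\xi\Big\|^2\ \ge0 .
\end{aligned}\tag{3.4}$$

Let $i=i_n$. The update of $q$ leaves each term of the last sum unchanged. Therefore
$$\Phi_i(\xi_{n+1},\zeta_{n+1})-\Phi_i(\xi_n,\zeta_n)=2\theta_i\langle s_n,\xi_{n+1}\rangle-\theta_i\|s_n\|^2 .$$
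The first expression in (3.4) is affine in $d_i$. Hence (2.1) gives
$$\sum_kp_{ik}\Phi_k(\xi_{n+1},\zeta_{n+1})=\Phi_i(\xi_{n+1},\zeta_{n+1})-2\lambda\langle\zeta_{n+1,i},\xi_{n+1}\rangle .$$

On the other hand, (3.1) and the definition of $\lambda_i$ show that
$$\Big(\theta_i+\frac{d_i(i)}{2D^2}+\alpha\lambda\Big)s_n=-\lambda\big(g_n+\alpha(x_n-u)-q_{n,i}\big).$$
Equivalently, $\theta_is_n=-\lambda\big(g_n+\alpha(x_{n+1}-u)-q_{n+1,i}\big)$, that is,
$$\theta_is_n-\lambda\zeta_{n+1,i}=-\lambda(g_n-v_i+\alpha\xi_{n+1}).$$

Write $\mathbb E_n$ for expectation given $i_0,\dots,i_n$. These states determine $\xi_{n+1}$ and $\zeta_{n+1}$. Combining the above relations, we obtain
$$\begin{aligned}
&\mathbb E_n\Phi_{i_{n+1}}(\xi_{n+1},\zeta_{n+1})-\Phi_{i_n}(\xi_n,\zeta_n)\\
&\qquad=-2\lambda\langle g_n-v_i,\xi_{n+1}\rangle-2\lambda\alpha\|\xi_{n+1}\|^2-\theta_i\|s_n\|^2 .
\end{aligned}\tag{3.5}$$

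**Step 2.** Put
$$W_n=\Phi_{i_n}(\xi_n,\zeta_n)+2\lambda\sum_j\lambda_j\psi_j(t_{n,j}),$$
$$\ell_n=\alpha\|\xi_{n+1}\|^2+\|g_n-v_{i_n}\|^2+\psi_{i_n}(T_{i_n}z_n).$$
We show that
$$\mathbb E_nW_{n+1}\le W_n-\lambda\ell_n.\tag{3.6}$$

Suppose first that $i=i_n$ has type P, and write $t'=T_iz_n$. Since $w_n=(1+\lambda_i)z_n-\lambda_it_{n,i}$, we have $x_{n+1}=z_n+\lambda_i(t'-t_{n,i})$. Consequently,
$$\xi_{n+1}=(g_n-v_i)+(t'-T_ix_\alpha)+\lambda_i(t'-t_{n,i}).$$
Using (3.3) twice, we get
$$\langle g_n-v_i,\xi_{n+1}\rangle\ge\|g_n-v_i\|^2+\psi_i(t')+\lambda_i\big(\psi_i(t')-\psi_i(t_{n,i})\big).$$
Together with (3.5), this gives (3.6).

Suppose next that $i$ has type R, and write $t'=(I+(1+\lambda_i)R_i)^{-1}w_n$. Then $z_n-t'=(w_n-t')/(1+\lambda_i)\in R_it'$. Hence $T_iz_n=t'$ and $x_{n+1}=z_n$. As $G_i$ is firmly nonexpansive, $\langle g_n-v_i,\xi_{n+1}\rangle\ge\|g_n-v_i\|^2$, and (3.6) follows.

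Finally, if $i$ has type F, then $z_n=x_n$ and $\lambda\le1/2\le\theta_i$. Thus
$$\begin{aligned}
2\lambda\langle g_n-v_i,\xi_{n+1}\rangle+\theta_i\|s_n\|^2
&\ge2\lambda\|g_n-v_i\|^2+2\lambda\langle g_n-v_i,s_n\rangle+\theta_i\|s_n\|^2\\
&\ge\Big(2\lambda-\frac{\lambda^2}{\theta_i}\Big)\|g_n-v_i\|^2\ge\lambda\|g_n-v_i\|^2 .
\end{aligned}$$
This proves (3.6) in the last case.

**Step 3.** We show that $\mathbb E\sum_{n<L}\ell_n\le ME/4$.

By (3.4), $\Phi_i(\xi,\zeta)\le2\|\xi\|^2+3\lambda^2D^2\|\zeta\|_\pi^2$. The family $\zeta_0$ is obtained by centering $a-v$, so $\|\zeta_0\|_\pi\le\|a-v\|_\pi$. By Lemma 2.2, $2\lambda\lambda_j\le4\lambda^2\le32\lambda^2D^2\pi_j$. Since $32\lambda^2D^2\le2/\alpha$, it follows that $W_0\le2E/\alpha$. Summing (3.6) and using $W_L\ge0$, we obtain
$$\mathbb E\sum_{n<L}\ell_n\le\frac{2E}{\alpha\lambda}=\frac{ME}4 .$$

**Step 4.** We show that $\mathbb EE^+\le E/2$.

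If $n_j\ge\pi_jM$, then $\pi_j/n_j\le1/M$. Also $L\ge M$. Convexity therefore gives
$$E^+\le\frac1M\sum_{n<L}\ell_n+\sum_j\mathbf 1_{\{n_j<\pi_jM\}}\,\pi_j\big(\|a_j-v_j\|^2+\psi_j(t_j)\big).\tag{3.7}$$

Let $r=\lceil\pi_jM\rceil$. The mean return time to $j$ is $1/\pi_j$, so the time of the $r$th visit to $j$ has mean at most
$$t_{\rm hit}+(r-1)/\pi_j\le t_{\rm hit}+M\le L/4.$$
If $n_j<\pi_jM$, this time is at least $L$. By Markov's inequality, that event has probability at most $1/4$. Hence each of the two terms in (3.7) has expectation at most $E/4$.

**Step 5.** We estimate the input of the first cycle.

For type P, (3.3) gives
$$\psi_j(T_ju)\le\langle G_ju-v_j,T_ju-T_jx_\alpha\rangle\le\tfrac14\|u-x_\alpha\|^2,$$
because the two vectors in the inner product add up to $u-x_\alpha$. Thus initially $E\le\frac54\|u-x_\alpha\|^2+\Psi(x_\alpha)$. Applying Step 4 to $k$ successive cycles proves (3.2). □

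Theorem 3.1 gives a rate for the common solution problem without any regularity assumption.

**Corollary 3.1** *Let $\Omega\ne\emptyset$, $0<\varepsilon\le1$, $\alpha=\varepsilon^2$ and $2^k\ge6/\varepsilon^4$. Then*
$$\mathbb E\|x^{(k)}-x_\alpha\|^2\le\frac{\varepsilon^2}4d(u,\Omega)^2,\qquad \mathbb E\Psi(x^{(k)})\le\varepsilon^2d(u,\Omega)^2 .$$
*For the least such $k$, the number of steps is $O\big((t_{\rm hit}+D/\varepsilon)\ln(2/\varepsilon)\big)$ if every index has type P or R. In general it is $O\big((t_{\rm hit}+D/\varepsilon+1/\varepsilon^2)\ln(2/\varepsilon)\big)$.*

*Proof* By Lemma 2.1, the bracket in (3.2) is at most $\frac32d(u,\Omega)^2$. This gives the first estimate. The second follows from $\Psi(x)\le2\Psi(x_\alpha)+2\|x-x_\alpha\|^2$ and Lemma 2.1. □

We now combine Algorithm 3.1 with the selection step of [2].

**Algorithm 3.2** Use the notation of Problem 1.1. Choose $y_0\in H$. For $k\ge0$, put $\delta_k=(k+2)^{-1/2}$ and
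$$u_k=\gamma\big(\delta_kVy_k+(1-\delta_k)Sy_k\big)+(I-\mu F)y_k .$$
Let $y_{k+1}$ be the result of $4k+3$ cycles of Algorithm 3.1 with $u=u_k$ and $\alpha=4^{-k}$.

**Theorem 3.2** *Suppose that $\Xi\ne\emptyset$ and that, for some constants $c_1,c_2,c_3>0$, which need not be known,*
$$d(x,\Omega)\le c_1(1+\|x\|)^{c_2}\Psi(x)^{c_3},\quad\forall x\in H.\tag{3.8}$$
*Then, for every irreducible chain and every initial state,*

(a) $\mathbb E\Psi(y_{k+1})=O(k^24^{-k})$;

(b) *almost surely, $\{y_k\}$ converges strongly to the unique solution $x^*$ of Problem 1.1.*

*If every index has type P or R, then $y_{k+1}$ is reached after $O(k^2t_{\rm hit}+k2^kD)$ steps. In general, $O(k4^k)$ further steps suffice.*

*Proof* The step counts follow from Theorem 3.1. Put $F_0=\mu F-\gamma S$, $F_1=\mu F-\gamma V$ and $\sigma=\tau-\gamma\rho>0$. Expanding the square shows that $I-\mu F$ is $(1-\tau)$-Lipschitzian. Hence $I-F_0$ is nonexpansive and $I-F_1$ is a $(1-\sigma)$-contraction. In particular, $F_0$ is monotone and $F_1$ is $\sigma$-strongly monotone.

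The set $\Xi=\operatorname{Fix}(P_\Omega(I-F_0))$ is closed and convex, and $x^*$ is the unique fixed point of $P_\Xi(I-F_1)$. Moreover, $u_k=U_ky_k$, where
$$U_k=I-(1-\delta_k)F_0-\delta_kF_1$$
is a $(1-\sigma\delta_k)$-contraction.

**Step 1.** We prove (a).

Let $\tilde y_k$ solve (1.1) for $u=u_k$ and $\alpha=4^{-k}$. Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and $b=\max\{\|F_0x^*\|,\|F_1x^*\|\}$. Lemma 2.1 and Corollary 3.1, applied conditionally, give
$$\|\tilde y_k-x^*\|\le\|u_k-x^*\|,\qquad \|y_{k+1}-\tilde y_k\|_2\le2^{-k-1}\|u_k-x^*\|_2 .$$
Since $\|u_{k+1}-x^*\|\le\|y_{k+1}-x^*\|+b$, we obtain
$$\|u_{k+1}-x^*\|_2\le(1+2^{-k-1})\|u_k-x^*\|_2+b.$$
Thus $\|u_k-x^*\|_2=O(k)$, and (a) follows from Corollary 3.1.

**Step 2.** We show that $\sum_k\|y_{k+1}-P_\Omega U_ky_k\|<\infty$ almost surely.

By Step 1, both $\sum_k\|y_{k+1}-\tilde y_k\|$ and $\sum_{k\ge1}k^{-4}\|u_k-x^*\|^2$ have finite expectation. Almost surely, therefore, the first series converges, and $\|u_k\|$ and $\|\tilde y_k\|$ are $O(k^2)$. By Lemma 2.1 and (3.8),
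$$\|\tilde y_k-P_\Omega u_k\|^2\le c_1d(u_k,\Omega)(1+\|\tilde y_k\|)^{c_2}\big(4^{-k}d(u_k,\Omega)^2\big)^{c_3}.$$
The right side decays geometrically, which proves the claim.

**Step 3.** We prove (b) by the classical Browder–Tikhonov argument.

Let $p_k$ be the fixed point of $P_\Omega U_k$, so that
$$\langle(1-\delta_k)F_0p_k+\delta_kF_1p_k,z-p_k\rangle\ge0,\quad\forall z\in\Omega.\tag{3.9}$$
Take $z=x^*$. As $\langle F_0p_k,p_k-x^*\rangle\ge\langle F_0x^*,p_k-x^*\rangle\ge0$, we get $\langle F_1p_k,p_k-x^*\rangle\le0$. Hence
$$\sigma\|p_k-x^*\|^2\le\langle F_1x^*,x^*-p_k\rangle .\tag{3.10}$$

So $\{p_k\}$ is bounded. By (3.9) and monotonicity, every weak cluster point $w\in\Omega$ satisfies $\langle F_0z,z-w\rangle\ge0$ for all $z\in\Omega$. It lies in $\Xi$ by Minty's lemma. The right side of (3.10) therefore has nonpositive upper limit, and $p_k\to x^*$.

The contraction property yields
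$$\|p_{k+1}-p_k\|\le\frac{\|U_{k+1}p_{k+1}-U_kp_{k+1}\|}{\sigma\delta_k}=O\Big(\frac{\delta_k-\delta_{k+1}}{\delta_k}\Big)=o(\delta_k).$$
Finally,
$$\|y_{k+1}-p_{k+1}\|\le(1-\sigma\delta_k)\|y_k-p_k\|+\|p_{k+1}-p_k\|+\|y_{k+1}-P_\Omega U_ky_k\|.$$
Step 2 and Lemma 2.3 give $\|y_k-p_k\|\to0$ almost surely. □

**Remark 3.1** Theorem 3.1(c) of [2] assumes, in its notation, that $\{Sx_n\}$ is bounded and that $\|x_n-y_n\|+\alpha_n=o(\epsilon_n^2)$. Theorem 3.2 concerns a different algorithm, and all its hypotheses are conditions on the data.

**Remark 3.2** Our bounds count steps of the chain and evaluations of the constraints. Algorithm 3.1 requires $\mathbf P$, stores $O(N)$ vectors, and performs $O(N)$ vector operations per step.

## 4 Lower bounds

In this section $\dim H=\infty$. An *$n$-step method* knows $\mathbf P$, $u$ and $\alpha$. At each time $m<n$ it makes finitely many adaptively chosen evaluations of $T_{i_m}$, or of $(I+rR_{i_m})^{-1}$ with any $r>0$, where $R_j=T_j^{-1}-I$. It then returns a point $\hat x\in H$.

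No restriction is placed on its computations or on the query points. It may be told $i_0,\dots,i_{n-1}$ in advance, and it may use an independent random seed with finitely many values.

We use the following weak-type version of (1.2):
$$D_*=\max_i\ \max_{a<b}\ (b-a)\sqrt{\min\{\pi(h_i\le a),\ \pi(h_i\ge b)\}} .\tag{4.1}$$

**Lemma 4.1**

(a) $D\le D_*\sqrt{2\ln(2/\pi_{\min})}$.

(b) *$D_*\ge1/(8\sqrt{\pi_{\min}})$, and $D_*\ge1/(3|1-\nu|)$ for every eigenvalue $\nu\ne1$ of $\mathbf P$.*

*Proof* Let $m_i$ be a median of $h_i$ under $\pi$. For $t>0$, each of $\pi(h_i\ge m_i+t)$ and $\pi(h_i\le m_i-t)$ is at most $\min\{1/2,D_*^2/t^2\}$. Both vanish when $t>D_*/\sqrt{\pi_{\min}}$. Integration gives
$$\|h_i-m_i\|_\pi^2\le2D_*^2\Big(1+\ln\frac1{2\pi_{\min}}\Big),\qquad \sum_j\pi_j|h_i(j)-m_i|\le2\sqrt2D_* .$$
The first inequality implies (a).

Since $|h_i-m_i|\le D_*/\sqrt{\pi_{\min}}$, we have $|d_i(j)|\le2D_*/\sqrt{\pi_{\min}}$. Then (2.1) gives $1/\pi_{\min}-1\le4D_*/\sqrt{\pi_{\min}}$, which proves the first part of (b).

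Let $f$ be an eigenvector for $\nu$, normalized by $\max_j|f_j|=|f_i|=1$. It has $\pi$-mean zero, and $Zf=f/(1-\nu)$ for the matrix $Z$ in the proof of Lemma 2.2. Hence
$$\frac1{|1-\nu|}=\Big|\sum_j\pi_j\big(m_i-h_i(j)\big)f_j\Big|\le3D_* .\qquad\square$$

Fix $i,a,b$ attaining the maximum in (4.1), and put
$$h=h_i,\quad I_-=\{h\le a\},\quad I_+=\{h\ge b\},\quad\Delta=b-a,\quad p=\min\{\pi(I_-),\pi(I_+)\}.$$
Thus $D_*=\Delta\sqrt p$ and $p\le1/2$. By Lemma 2.2, $\Delta\le2t_{\rm hit}$.

We count alternating visits to these two sets. Let $K_{-1}=0$. Put $K_m=K_{m-1}+1$ if $K_{m-1}$ is even and $i_m\in I_-$, or if $K_{m-1}$ is odd and $i_m\in I_+$. Otherwise put $K_m=K_{m-1}$. Write $K=K_{n-1}$.

**Lemma 4.2** *If $i_0$ has distribution $\pi$, then $\mathbb EK\le1+2n/\Delta$.*

*Proof* We adapt Doob's crossing argument. Let $J_n$ be the largest number of successive disjoint passages from $I_-$ to $I_+$ in $i_0,\dots,i_{n-1}$. Then $K\le2J_n+1$.

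The sequence $Y_m=i_{n-1-m}$ follows the reversed chain and makes $J_n$ passages from $I_+$ to $I_-$. By the definition of $h$,
$$\mathbb E\big[h(Y_{m+1})-h(Y_m)\mid Y_0,\dots,Y_m\big]\ge-1 .$$
Let $\chi_m=1$ if $Y_0,\dots,Y_m$ has visited $I_-\cup I_+$ and the last such visit was to $I_+$. Let $\chi_m=0$ otherwise. Each completed passage lowers $h$ by at least $\Delta$, and at most one passage is incomplete. Hence
$$\sum_{m=0}^{n-2}\chi_m\big(h(Y_{m+1})-h(Y_m)\big)\le-\Delta J_n+\max h .$$

Taking expectations gives $\Delta\,\mathbb EJ_n\le n+\max h$ for every $n$. Passages in consecutive blocks are disjoint, so stationarity gives $r\,\mathbb EJ_n\le\mathbb EJ_{rn}$ for every integer $r\ge1$. Letting $r\to\infty$, we obtain $\mathbb EJ_n\le n/\Delta$. □

Given an orthonormal sequence $(e_k)_{k\ge1}$, write $z[k]=\langle z,e_k\rangle$ and define
$$r_1(z)=(z[1]-1)e_1,\qquad r_k(z)=\tfrac12\big(z[k]-z[k-1]\big)(e_k-e_{k-1})\quad(k\ge2).$$
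Fix $\ell\in\{2,3,\dots\}\cup\{\infty\}$. Let $C_-$ be the set where $r_k$ vanishes for all odd $k\le\ell$, and let $C_+$ be the corresponding set for even $k\le\ell$. These are nonempty closed affine subspaces. Conditions of the same parity involve disjoint coordinates, so
$$z-P_{C_-}z=\sum_{k\le\ell,\ k\text{ odd}}r_k(z),\qquad z-P_{C_+}z=\sum_{k\le\ell,\ k\text{ even}}r_k(z).\tag{4.2}$$

For $\beta_\pm\in(0,1]$, consider the proximal mappings
$$T_j=I-\beta_\pm(I-P_{C_\pm})\quad(j\in I_\pm),\qquad T_j=I\quad(j\notin I_-\cup I_+).\tag{4.3}$$
For $j\in I_\pm$, all the associated resolvents are convex combinations of $I$ and $P_{C_\pm}$, with coefficients that do not depend on $(e_k)$.

**Lemma 4.3** *For every $n$-step method and all $\ell,\beta_\pm$, there is one orthonormal sequence $(e_k)$ with the following property. On the instance (4.3), for every path of the chain and every seed, $\hat x[k]=0$ for all $k>K$.*

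*Proof* We simulate the method, answering a query at time $m$ with the sums in (4.2) restricted to $k\le K_m$.

Suppose that $e_1,\dots,e_k$ have been chosen, where $k\ge0$. For each path and seed, the simulation can be carried out through all times $m$ with $K_m\le k$. If $K\le k$, it also produces the output. There are finitely many paths and seeds, so only finitely many query points and outputs arise. Choose a unit vector $e_{k+1}$ orthogonal to all of them and to $e_1,\dots,e_k$.

Every simulated query $z$ at time $m$ now satisfies $z[k]=0$ for $k>K_m$. Hence $r_k(z)=0$ for $k\ge K_m+2$. Moreover, $K_m$ is odd if $i_m\in I_-$ and even if $i_m\in I_+$, so the term with index $K_m+1$ does not occur in the relevant sum. The simulated answers are therefore the true ones, and the output has the stated property. □

**Theorem 4.1** *Let the chain be irreducible, let $\dim H=\infty$, and let $\varepsilon>0$ satisfy $\varepsilon^2<\pi_{\min}/4$.*

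(a) *Let $0<\alpha\le1$. Suppose that an $n$-step method satisfies*
$$\mathbb E\|\hat x-x_\alpha\|^2\le\varepsilon^2\big(\|u-x_\alpha\|^2+\Psi(x_\alpha)\big)\tag{4.4}$$
*for all proximal mappings $T_1,\dots,T_N$ and all initial states. Then*
$$n\ge\max\Big\{\frac{t_{\rm hit}}2,\ \frac{D_*}{30\sqrt\alpha}\ln\frac1\varepsilon\Big\}.$$

(b) *Suppose that an $n$-step method satisfies $\mathbb E\Psi(\hat x)\le\varepsilon^2d(u,\Omega)^2$ for all initial states, whenever the $T_j$ are projections onto closed affine subspaces with a common point. Then*
$$n\ge\max\Big\{\frac{t_{\rm hit}}2,\ \frac{D_*}{32\varepsilon}\Big\}.$$

*Proof* By translation, assume that $u=0$.

**Step 1.** We show that $n\ge t_{\rm hit}/2$ in both cases.

Suppose that, from some initial state, a state $j$ is missed at the times $0,\dots,n-1$ with probability at least $1/2$. Fix a unit vector $e$. Let $T_j$ be the projection onto $\{e\}$ or onto $\{-e\}$, and let all other mappings be $I$. When $j$ is missed, the output is the same for both signs.

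In case (a), $x_\alpha=\pm\pi_je/(\pi_j+\alpha)$ and $\Psi(x_\alpha)=\alpha^2\|x_\alpha\|^2/\pi_j$. For one of the signs, therefore,
$$\mathbb E\|\hat x-x_\alpha\|^2\ge\frac12\|x_\alpha\|^2\ge\frac{\pi_j}4\big(\|x_\alpha\|^2+\Psi(x_\alpha)\big).$$
In case (b), one sign gives $\mathbb E\Psi(\hat x)\ge\pi_j/2$, while $d(0,\Omega)=1$. Both conclusions contradict the hypothesis.

Thus every state is visited in any block of $n$ times with conditional probability at least $1/2$. It follows that $t_{\rm hit}\le2n$, and hence $\Delta\le4n$.

The assumed guarantees also hold when $i_0$ has distribution $\pi$. We use this distribution from now on.

**Step 2.** We complete the proof of (a).

Apply Lemma 4.3 with $\ell=\infty$ and $\beta_\pm=p/\pi(I_\pm)$. Equation (1.1) becomes
$$p\sum_{k\ge1}r_k(x)+\alpha x=0 .$$
Define $\vartheta>0$ by $\cosh\vartheta=1+\alpha/p$. Substitution shows that the solution is
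$$x_\alpha=\frac2{1+\exp\vartheta}\sum_{k\ge1}\exp\big(-(k-1)\vartheta\big)e_k .$$
In particular, $\|x_\alpha\|\ge\exp(-\vartheta)$.

The point $x_\alpha$ minimizes $p\,d(x,C_-)^2+p\,d(x,C_+)^2+\alpha\|x\|^2$. This function dominates $\Psi$ and equals $p$ at the origin. Hence $\Psi(x_\alpha)\le1/2$, and
$$\|x_\alpha\|^2+\Psi(x_\alpha)\le\tfrac32\exp(2\vartheta)\|x_\alpha\|^2 .$$

By Lemma 4.3, $\|\hat x-x_\alpha\|^2\ge\exp(-2\vartheta K)\|x_\alpha\|^2$. Jensen's inequality, Lemma 4.2 and (4.4) now yield
$$\varepsilon^2\ge\tfrac23\exp\big(-4\vartheta(1+n/\Delta)\big).$$
Since $\vartheta\le\sqrt{2\alpha/p}=\sqrt{2\alpha}\,\Delta/D_*$ and $\varepsilon\le2/3$, we conclude that
$$\ln\frac1\varepsilon\le\ln\frac2{3\varepsilon^2}\le\frac{4\sqrt{2\alpha}\,(\Delta+n)}{D_*}\le\frac{30\sqrt\alpha\,n}{D_*}.$$

**Step 3.** We complete the proof of (b).

Apply Lemma 4.3 with $\beta_\pm=1$ and $\ell=\lceil2+4n/\Delta\rceil$. Then $\Omega=\{x:x[1]=\dots=x[\ell]=1\}$, so $d(0,\Omega)^2=\ell$. By Lemma 4.2, the event $K<\ell$ has probability at least $1/2$. On this event $\hat x[\ell]=0$, and the Cauchy–Schwarz inequality gives
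$$\Psi(\hat x)\ge\frac p2\Big((1-\hat x[1])^2+\sum_{k=2}^\ell\big(\hat x[k-1]-\hat x[k]\big)^2\Big)\ge\frac p{2\ell}.$$
Hence $\varepsilon^2\ell\ge p/(4\ell)$. Therefore
$$\frac{D_*}{2\varepsilon}\le\ell\Delta\le3\Delta+4n\le16n .\qquad\square$$

Theorems 3.1 and 4.1 together give the main result.

**Corollary 4.1** *Let the chain be irreducible, let $\dim H=\infty$, and let $0<\varepsilon\le\alpha\le\pi_{\min}/4$. Let $\mathcal N$ be the least $n$ for which some $n$-step method satisfies (4.4) for all proximal mappings and all initial states. Then, with an absolute constant $C$,*
$$\frac{D}{30\sqrt{2\ln(2/\pi_{\min})}}\ \le\ \frac{D_*}{30}\ \le\ \frac{\sqrt\alpha\,\mathcal N}{\ln(1/\varepsilon)}\ \le\ CD .$$
*The upper bound is attained by Algorithm 3.1.*

*Proof* The lower bounds follow from Lemma 4.1(a) and Theorem 4.1(a). By Lemma 2.2, $t_{\rm hit}\le D/\sqrt\alpha$, so $L=O(D/\sqrt\alpha)$. By (3.2), $\lceil\log_2(2/\varepsilon^3)\rceil$ cycles suffice. □

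**Example 4.1** We verify the table in Section 1.

For independent uniform sampling, $h_i(j)=N$ when $j\ne i$. Thus $t_{\rm hit}=N$ and $D=\sqrt{N-1}$. For the cyclic order, $h_i$ takes each of the values $0,\dots,N-1$ once. Thus $t_{\rm hit}=N-1$ and $D=\sqrt{(N^2-1)/12}$.

For a reversible transitive chain, $\|d_i\|_\pi$ does not depend on $i$. Its square therefore equals the squared Hilbert–Schmidt norm of $Z$:
$$D^2=\sum_{\nu\ne1}(1-\nu)^{-2},\tag{4.5}$$
where the sum runs over the eigenvalues of $\mathbf P$, with multiplicity.

Consider the simple random walk on a torus of fixed dimension $s$ and side $N^{1/s}$. The numbers $1-\nu$ are of order $|k|^2N^{-2/s}$, where $k$ runs over the nonzero integer points of a centered cube of that side. Hence $D^2$ is of order $N^{4/s}\sum_k|k|^{-4}$, which gives the stated values. The hitting times are classical [19, Chapter 10].

Lemma 4.1(b) shows that $D_*$ and $D$ have the same order in all these cases except possibly $s=4$. Its first inequality applies to independent sampling and to $s\ge5$. Its second applies to the cyclic order and to $s\le3$.

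**Remark 4.1** For lazy reversible transitive chains, Peres, Sauerwald, Sousi and Stauffer [20] proved that the square root of the sum in (4.5) is comparable to the worst-case mean time until the trajectories of two independent copies of the chain intersect. For such chains, Corollary 4.1 thus expresses the complexity of Problem 1.2 through the intersection time, within a factor $O(\sqrt{\ln N})$.

**Remark 4.2** We have not determined whether the logarithmic gap in Corollary 4.1 can be closed; the four-dimensional torus is a test case. For the common solution problem, Corollary 3.1 and Theorem 4.1(b) differ by a further factor $\ln(1/\varepsilon)$. The lower bounds of this section concern proximal mappings and do not address the additional term $1/\alpha$ in Theorem 3.1(b).
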